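# Global Linear Convergence of Alternating MAX-VAR Canonical Correlation Analysis with One Gradient Step per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAX-VAR generalized canonical correlation analysis (GCCA) extracts a common low-dimensional representation from several views of a data set. The `AltMaxVar` algorithm of Fu, Huang, Hong, Sidiropoulos and So handles large instances by alternating $T$ gradient steps on least squares subproblems with a Procrustes projection. Its global optimality is known when the subproblems are solved with increasing accuracy, whereas in practice it is run with $T=1$. We remove the accuracy assumption. For every $T\ge1$ and every proximal weight, the algorithm converges to a global optimum from almost every initialization, and we give its asymptotic linear rate. For a suitable proximal weight, we also prove a non-asymptotic bound from a random start. With $T=1$, a $K$-dimensional canonical subspace is found to accuracy $\epsilon$ in $O\big((\kappa/g)(K^2\ell^4+\log(1/\epsilon))\big)$ iterations. Here $\kappa$ is the condition number of the subproblems, $g$ is the eigengap, and $\ell$ is logarithmic in the problem parameters. No noise is injected and no warm start is needed.

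## 1 Introduction

GCCA looks for structure shared by several feature representations of the same entities. Its MAX-VAR formulation is an eigenvalue problem, but the matrix involved contains the inverse Gram matrix of every view and is too large to form in applications such as word embedding. Fu *et al.* [1] introduced `AltMaxVar` to avoid this matrix. Their main theorem treats the algorithm as an orthogonal iteration with errors, and proves global linear convergence when these errors shrink with the distance to the solution. They observed that a single gradient step per iteration works well, which their theorem does not explain.

Other global analyses also rely on accurate inner solves. This is the case for the federated extension of `AltMaxVar` [2] and for alternating least squares in CCA [3], [4], [5]. Bounds for the noisy power method [6], [7] likewise require small errors. With warm starts, Ge *et al.* [3] need only a fixed relative accuracy, but it is polynomially small in the gap and in the cosine of the initial angle. Gradient descent then needs order $\kappa$ steps per iteration, times a logarithm.

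Less is known about methods that take one inner step. The two-view AppGrad scheme has a local guarantee [8]; see the discussion in [4]. The analysis of preconditioned inverse iteration in [9] restricts the initial angle. Global convergence of gradient descent on related objectives has been shown for a single eigenvector [10], [11]. Avoiding saddle points almost surely [12] does not by itself give a useful time bound, since escape can take exponentially long [13].

**Contributions.** We analyze the iteration of [1] for any number of components and any fixed $T\ge1$.

- We give an explicit region in which the objective gap contracts at every iteration (Proposition 1).
- We prove convergence to a global optimum from almost every initialization, with an explicit linear rate (Theorem 1). This includes $T=1$ without a proximal term, as used in the experiments of [1].
- We bound the time to reach the contraction region from a random start, with only logarithmic dependence on the dimension (Theorem 2). We also obtain a bound that needs no eigengap.

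To our knowledge, these are the first global optimality guarantees for `AltMaxVar` with no condition on the accuracy of the inner solves.

**Notation.** We write $|X|$ for the Frobenius norm, $\|X\|$ for the spectral or operator norm, and $\mathcal R(X)$ for the range. We set $\operatorname{skew}(X)=(X-X^\top)/2$ and $\Delta X_r=X_{r+1}-X_r$. If $R=U\Sigma V^\top$ is a thin SVD, then $\operatorname{polar}(R)=UV^\top$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 2 Background

Given views $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, weights $\mu_i\ge0$ and $1\le K<L$, the problem is
$$
\min_{\{Q_i\},\;G^\top G=\mathbf I}\ F=\sum_{i=1}^I\Big(\tfrac12|X_iQ_i-G|^2+\tfrac{\mu_i}{2}|Q_i|^2\Big),\qquad G\in\mathbb R^{L\times K}. \tag{1}
$$
We assume $B_i=X_i^\top X_i+\mu_i\mathbf I\succ0$, and let $\kappa$ be the largest condition number of the $B_i$. Put
$$M=\frac1I\sum_i X_iB_i^{-1}X_i^\top,$$
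with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_L\ge0$ and orthonormal eigenvectors $u_j$. Let $U_1=[u_1,\dots,u_K]$ and $U_2=[u_{K+1},\dots,u_L]$. Then $G=U_1$ is optimal, and the subspace error is $\operatorname{dist}(G)=\|U_2^\top G\|$.

Theorem 2 of [1] assumes $\lambda_K>\lambda_{K+1}$, no proximal term, and an initial largest principal angle $\theta<\pi/2$. It concludes that
$$
\operatorname{dist}(G_r)\le\Big(\frac{2\lambda_{K+1}+\lambda_K}{2\lambda_K+\lambda_{K+1}}\Big)^r\tan\theta .
$$
Its accuracy hypothesis requires, in particular, that the error in each $Q_i$ be at most a multiple of $(\lambda_K-\lambda_{K+1})\,\sigma_{\min}(U_2^\top G_r)$. This tolerance depends on the unknown solution and tends to zero.

## 3 The Algorithm

Fix $T\ge1$, $\gamma\in(0,1]$ and step sizes $0<\alpha_i<1/\|B_i\|$. One iteration of `AltMaxVar` applies
$$Q_i\leftarrow Q_i-\alpha_i(B_iQ_i-X_i^\top G)$$
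$T$ times for every $i$, and then sets
$$G\leftarrow\operatorname{polar}\Big(\frac\gamma I\sum_iX_iQ_i+(1-\gamma)G\Big).$$
The choice $\gamma<1$ corresponds to a proximal term in the $G$-subproblem.

For the analysis, let $Y=I^{-1/2}[X_1B_1^{-1/2},\dots,X_IB_I^{-1/2}]$, so that $M=YY^\top$. Let $Z$ stack the matrices $I^{-1/2}B_i^{1/2}Q_i$. Let $C$ be block diagonal, with blocks the $T$th powers of $\mathbf I-\alpha_iB_i$, and put $P=\mathbf I-C$. The iteration becomes
$$
Z_{r+1}=CZ_r+PY^\top G_r,\qquad G_{r+1}=\operatorname{polar}\big(\gamma YZ_{r+1}+(1-\gamma)G_r\big). \tag{2}
$$
With $p=\lambda_{\min}(P)$ we have $0\prec C\preceq(1-p)\mathbf I$. For $\alpha_i=0.99/\|B_i\|$, this gives $p=1-(1-0.99/\kappa)^T$.

To a state $(G,Z)$ we attach
$$\Theta=G^\top MG,\qquad \Pi=\mathbf I-GG^\top,\qquad V=\Pi MG,\qquad E=Z-Y^\top G.$$
The normalized objective gap is
$$
f=\frac{F-F_{\min}}I=\frac12\sum_{j\le K}\lambda_j-\langle G,YZ\rangle+\frac12|Z|^2
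=\frac12\Big(\sum_{j\le K}\lambda_j-\operatorname{tr}\Theta\Big)+\frac12|E|^2 .
$$
A subscript $r$ denotes evaluation at $(G_r,Z_r)$.

Both half-steps decrease $f$. The $Z$-step decreases it by
$$\tfrac12(|E_r|^2-|CE_r|^2)\ge\tfrac12\max\{p|E_r|^2,\ |\Delta Z_r|^2\}. \tag{3}$$
The $G$-step maximizes $\langle G,YZ_{r+1}\rangle-|G-G_r|^2/(2h)$ over $G^\top G=\mathbf I$, where $h=\gamma/(1-\gamma)\in(0,\infty]$.

## 4 Convergence Properties

We begin with a deterministic result, which also covers warm starts.

**Proposition 1.** *Let $0<g\le\lambda_K-\lambda_{K+1}$. For every $T\ge1$ and $\gamma\in(0,1]$, if $f_r\le g/4$, then*
$$f_{r+1}\le\Big(1-\frac{\min\{\gamma,p\}\,g}{36}\Big)f_r,\qquad \operatorname{dist}(G_r)^2\le\frac{2f_r}g .$$

The proof is in Appendix A. The next result needs no warm start.

**Theorem 1.** *Let $\lambda_K>0$, $T\ge1$ and $\gamma\in(0,1]$. For almost every $(G_0,Z_0)$, with respect to the product of the uniform and Lebesgue measures, the iterates converge to a global minimizer of (1). If moreover $\lambda_K>\lambda_{K+1}$, then*
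$$\limsup_{r\to\infty}\ \operatorname{dist}(G_r)^{1/r}\le\rho<1,$$
*where $\rho$ is the larger root of*
$$(\zeta-1+p)\big((\gamma\lambda_K+1-\gamma)\zeta-1+\gamma\big)=\gamma p\lambda_{K+1}\zeta. \tag{4}$$
*For $\gamma=1$, this is $\rho=1-p(1-\lambda_{K+1}/\lambda_K)$.*

The proof is in Appendix B. It also shows that $\rho$ is an eigenvalue of the linearized iteration when $C=(1-p)\mathbf I$ and $\lambda_{K+1}>0$, so the factor is sharp in this sense. For $\gamma=1$ and $T\to\infty$, it tends to $\lambda_{K+1}/\lambda_K$, which is smaller than the factor in [1].

**Remark 1.** No condition on $\theta$ alone can replace "almost every". Let $\gamma=1$, $\lambda_K>\lambda_{K+1}>0$ and $\bar G=[u_1,\dots,u_{K-1},u_{K+1}]$. For any $G_0$ and any $T$, the choice $Z_0=C^{-1}(Y^\top\bar G-PY^\top G_0)$ gives $G_r=\bar G$ for all $r\ge1$.

Theorem 1 does not bound the time spent near saddle points. Our main quantitative result does.

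**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $g\in(0,1]$, $\delta\in(0,1)$ and $\ell=\log\frac{2L}{\gamma g\delta}$. Let $T\ge1$ be arbitrary, and assume*
$$\gamma\le c,\qquad \gamma\,\frac{1-p}p\le\frac c{K\ell^2}. \tag{5}$$
*Fix $Z_0$ with $\|Z_0\|\le1$, for example by starting from $Q_i=0$, and draw $G_0$ uniformly. Then there is a deterministic $N=O\big(K\ell^2/(\gamma g)\big)$ such that, with probability at least $1-\delta$:*

*(a) $f_N\le2Kg$, whatever the spectrum of $M$.*

*(b) If $g\le\lambda_K-\lambda_{K+1}$, then $f_N\le g/4$ and*
$$\operatorname{dist}(G_r)\le(1-\gamma g/36)^{(r-N)/2}\qquad\text{for all }r\ge N .$$

Condition (5) involves the dimension and the gap only through a logarithm. To interpret it, take $\alpha_i=0.99/\|B_i\|$, $g=\lambda_K-\lambda_{K+1}>0$ and $\ell_0=\log(2L\kappa/(g\delta))$.

- For $T=1$, it holds with $\gamma=c'/(\kappa K\ell_0^2)$, where $c'$ is a small absolute constant. After $N$ iterations, Proposition 1 lets us set $\gamma=1$. Accuracy $\epsilon$ is then reached in
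$$O\Big(\frac\kappa g\Big(K^2\ell_0^4+\log\frac1\epsilon\Big)\Big)$$
iterations, each with one gradient step per view.
- For the constant weight $\gamma=c$, it holds with $T=O(\kappa\log(K\ell))$. This is doubly logarithmic in the dimension and the gap.

The proof is in Appendix C and has three parts. We first analyze an auxiliary run with tiny added noise, adapting the coupling argument of Jin *et al.* [14]. We then show that the equations defining a whole trajectory have a polynomially bounded right inverse. This is the usual criterion for finite-time shadowing [15], and it places a true run near each successful noisy run. Finally, we show that the passage from noisy to true runs almost preserves the distribution of the initial point.

**Remark 2.** Nested-loop methods with accelerated inner solvers have a better dependence on $\kappa$ [3], and also on the gap [16]. We do not claim a lower operation count than theirs. The improvement is that global convergence no longer depends on accurate inner solves.

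## 5 Conclusion and Future Work

One gradient step per iteration suffices for `AltMaxVar` to solve MAX-VAR GCCA globally at a linear rate. With a suitable proximal weight, a random start reaches the contraction region in time nearly linear in $\kappa/g$. For $T=\gamma=1$ we have proved global convergence and a linear rate, but not a polynomial bound on the initial phase. That bound, the best dependence on $K$, and global guarantees for nonsmooth regularizers are left open.

## Appendix A: Proof of Proposition 1

Complete $G$ to an orthogonal matrix $[G,G_\perp]$, and put
$$a=|V|^2+|E|^2,\qquad \chi=\lambda_{\max}(G_\perp^\top MG_\perp)-\lambda_{\min}(\Theta).$$
Thus $a$ measures non-stationarity and $\chi$ measures instability. Part (a) below contains versions of known inequalities for the block Rayleigh quotient; see [17].

**Lemma 1.**

*(a) Let $0<g\le\lambda_K-\lambda_{K+1}$. Then $g|U_2^\top G|^2\le2f$. If $|U_2^\top G|^2\le1/2$, then $f\le a/g$.*

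*(b) Let $0<u\le4$ and $a\le u^2/16$. Suppose that either $f\ge Ku$, or $u\le\lambda_K-\lambda_{K+1}$ and $f>u/8$. Then $\chi\ge u/2$.*

*Proof.* Let $s=|U_2^\top G|^2=|\Pi U_1|^2$ and $\varepsilon=\sum_{j\le K}\lambda_j-\operatorname{tr}\Theta$. With $\Lambda_k=U_k^\top MU_k$,
$$U_k^\top V=\Lambda_kU_k^\top G-U_k^\top G\,\Theta,\qquad k=1,2. \tag{6}$$

(a) We have
$$\varepsilon=\sum_{j\le K}\lambda_j(1-|u_j^\top G|^2)-\sum_{j>K}\lambda_j|u_j^\top G|^2\ge gs.$$
If $s\le1/2$, then $\|(U_1^\top G)^{-1}\|\le\sqrt2$. By (6),
$$\varepsilon=\operatorname{tr}\big(U_1^\top\Pi V(U_1^\top G)^{-1}\big)\le\sqrt{2s}\,|V|.$$
Hence $\varepsilon\le2|V|^2/g$ and $f\le a/g$.

(b) By Weyl's inequality, the ordered eigenvalues of $\operatorname{diag}(\Theta,G_\perp^\top MG_\perp)$ are within $u/4$ of those of $M$. Therefore $2f\le K(\max\{\chi,0\}+u/4)+u^2/16$, which settles the first case.

In the second case, $K$ of these eigenvalues are at least $\lambda_K-u/4$, and the others are at most $\lambda_{K+1}+u/4$. If $\Theta$ has one of the latter, then $\chi\ge u/2$. Otherwise (6) gives $\sqrt s\le|V|/(3u/4)\le1/3$. Part (a) then gives $f\le u/16$, a contradiction. ∎

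Now let $f_r\le g/4$. Lemma 1(a) gives the distance bound and $f_r\le a_r/g$. Put $W=YZ_{r+1}=MG_r+YCE_r$, so $\|W\|\le2$.

Let $G(t)$ maximize $\langle G,W\rangle-|G-G_r|^2/(2t)$ over $G^\top G=\mathbf I$. Comparing the optimality inequalities for two values of $t$ shows that $\langle G(t),W\rangle$ is nondecreasing in $t$. Since $h>\gamma$, the $G$-step decreases $f$ by at least $|G(\gamma)-G_r|^2/(2\gamma)$.

Write $G_r+\gamma W=G(\gamma)S$, where $\|S\|\le3$. Applying $\Pi_r$ gives $\gamma|\Pi_rW|\le3|G(\gamma)-G_r|$. Using (3) and $a_r\le2|\Pi_rW|^2+3|E_r|^2$, we obtain
$$f_r-f_{r+1}\ge\frac\gamma{18}|\Pi_rW|^2+\frac p2|E_r|^2\ge\frac{\min\{\gamma,p\}}{36}a_r\ge\frac{\min\{\gamma,p\}\,g}{36}f_r.\qquad∎$$

## Appendix B: Proof of Theorem 1

We follow the saddle-avoidance scheme of [12] and use two published results.

**Fact 1** ([18, Theorem 2.9]). Let $\varphi$ be semialgebraic, continuous on a closed domain and $+\infty$ elsewhere. Suppose that a bounded sequence in the domain satisfies, for some $b_1,b_2>0$,
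$$\varphi(x_r)-\varphi(x_{r+1})\ge b_1|\Delta x_r|^2,\qquad \operatorname{dist}(0,\partial\varphi(x_{r+1}))\le b_2|\Delta x_r|.$$
Then it converges to a critical point.

**Fact 2** ([19, Theorem III.7]). Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension.

Call $D$ *tangent* at $G$ if $G^\top D$ is skew. At $R=GS$ with $S\succ0$, differentiating the polar decomposition shows that the derivative $\mathcal P$ of $\operatorname{polar}$ sends $W$ to the unique tangent matrix satisfying
$$\langle(\mathcal PW)S,D'\rangle=\langle W,D'\rangle\qquad\text{for all tangent }D'. \tag{7}$$
In particular, $\mathcal P$ is self-adjoint and positive semidefinite.

**Step 1: Preimages of null sets are null.** Suppose $\gamma=1$. Since $C$ is invertible, it suffices to treat almost every $Z_1$. From then on the iteration is
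$$\Phi(Z)=CZ+PY^\top\operatorname{polar}(YZ).$$
As $\operatorname{rank}Y\ge K$, the matrix $YZ$ has full column rank on an open set of full measure. There the derivative $P(P^{-1}C+Y^\top\mathcal PY)$ is invertible.

Suppose $\gamma<1$, and let $\Phi$ be the map (2). The $Z$-step is a diffeomorphism. The $G$-step is $(G,Z)\mapsto(\operatorname{polar}(G+W),Z)$, where $W=hYZ$.

For fixed $Z$, the matrix $G+tW$ loses rank for some real $t$ only if $Gv=\pm Wv/|Wv|$ for some unit vector $v$ with $Wv\ne0$. For each $v$, this condition on $G$ has codimension $L-1$. Since $v$ ranges over $K-1<L-1$ dimensions, these $G$ form a null set. For all other $G$, the Gram determinant of the derivative of the $G$-step at $(G,tZ)$ is analytic in $t\in\mathbb R$ and nonzero at $t=0$. By Fubini's theorem in polar coordinates for $Z$, the derivative is invertible almost everywhere.

In both cases, $\Phi$ is a local diffeomorphism on an open set of full measure. Hence preimages of null sets are null, and almost every orbit stays in this open set. We consider only such orbits.

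**Step 2: The iterates converge.** Monotonicity of $f$ and (3) show that the iterates are bounded and that $E_r\to0$.

If $\gamma<1$, then $f_r-f_{r+1}\ge|\Delta Z_r|^2/2+|\Delta G_r|^2/(2h)$. At iterate $r+1$, the $Z$-gradient of $f$ is $-CP^{-1}\Delta Z_r-Y^\top\Delta G_r$. The tangential $G$-gradient has norm at most $|\Delta G_r|/h$. So Fact 1 applies.

If $\gamma=1$, let $\varphi(Z)=|Z|^2/2-\|YZ\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For $r\ge1$, $f_r-\varphi(Z_r)$ is constant and $\Delta Z_r=-P\nabla\varphi(Z_r)$. Every cluster point satisfies $YZ=MG$ and $\mathcal R(G)\subseteq\mathcal R(M)$, so $YZ$ has full column rank. Thus $\nabla\varphi$ is Lipschitz near the compact cluster set, and Fact 1 applies to a tail of $(Z_r)$. Then $G_r$ converges as well.

In either case the limit satisfies $Z=Y^\top G$ and $MG=G\Theta$, with $S=\gamma\Theta+(1-\gamma)\mathbf I\succ0$. It is a fixed point, and $\Phi$ is a local diffeomorphism there by (7).

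**Step 3: The limit is optimal.** An eigenvector $(D,W)$ of the linearization of (2), with eigenvalue $\zeta$, satisfies
$$(\zeta\mathbf I-C)W=PY^\top D,\qquad \zeta\langle DS,D'\rangle=\gamma\zeta\langle YW,D'\rangle+(1-\gamma)\langle D,D'\rangle \tag{8}$$
for all tangent $D'$. Using Hermitian inner products, test the first equation against $P^{-1}W$ and the second against $D$. If $D,W\neq0$, multiplying the results gives
$$(\zeta-\theta_1)(\zeta-\theta_2)=\theta_3\zeta\qquad\text{for some }\theta_1,\theta_2,\theta_3\ge0.$$
So $\zeta$ is real and nonnegative. If $D$ or $W$ vanishes, this follows directly from (8).

Eliminating $W$ shows that a real $\zeta>1-p$ is an eigenvalue exactly when the quadratic form
$$q_\zeta(D)=\gamma\big\langle Y^\top D,P(\zeta\mathbf I-C)^{-1}Y^\top D\big\rangle+\frac{1-\gamma}\zeta|D|^2-\langle DS,D\rangle$$
is degenerate on the tangent space. This form is nonincreasing in $\zeta$ and negative definite for large $\zeta$. Also,
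$$q_1(D)=\gamma\big(|Y^\top D|^2-\langle D\Theta,D\rangle\big).$$

At a non-optimal limit, $M$ has an eigenvector $u\perp\mathcal R(G)$ with eigenvalue above $\lambda_{\min}(\Theta)$. If $v$ is a bottom eigenvector of $\Theta$, then $q_1(uv^\top)>0$. Hence some $\zeta>1$ is an eigenvalue. When $\gamma=1$, (8) gives $D=\mathcal P(YW)$, so $\zeta$ is also an eigenvalue of the derivative of the map $\Phi$ from Step 1.

Cover all such fixed points by countably many neighborhoods from Fact 2. An orbit converging to one of these points eventually lies in one of countably many null sets. By Step 1, its initial point lies in a null set.

**Step 4: The rate.** Let the limit be optimal and $\lambda_K>\lambda_{K+1}$. Evaluating (4) at $1-p$ and at $1$ shows that $1-p\le\rho<1$.

Split the tangent space into $\mathcal V=\{G\Omega:\Omega\text{ skew}\}$ and $\mathcal V^\perp=\{D:G^\top D=0\}$. The form $q_1$ is negative semidefinite with kernel $\mathcal V$. For nonzero $D\in\mathcal V$, $q_\zeta(D)$ is strictly decreasing in $\zeta$. So no eigenvalue exceeds $1$.

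For $\rho<\zeta<1$, the form $q_\zeta$ is positive definite on $\mathcal V$. For nonzero $D\in\mathcal V^\perp$,
$$q_\zeta(D)\le\Big(\frac{\gamma p\lambda_{K+1}}{\zeta-1+p}+\frac{1-\gamma}\zeta-\gamma\lambda_K-1+\gamma\Big)|D|^2<0 .$$
Thus $q_\zeta$ is nondegenerate, and there is no eigenvalue in $(\rho,1)$. If $C=(1-p)\mathbf I$ and $\lambda_{K+1}>0$, then $u_{K+1}v^\top$ lies in the kernel of $q_\rho$, where $v$ is a bottom eigenvector of $\Theta$. This is the sharpness claim.

The eigenvectors for $\zeta=1$ are $(D_0,W_0)=(G\Omega,Z\Omega)$. A Jordan chain above such a vector, tested against $D_0$, would give
$$\langle D_0S,D_0\rangle=-\gamma\langle P^{-1}CW_0,W_0\rangle,$$
which forces $D_0=0$. So this eigenvalue is semisimple.

The iteration commutes with the free action $(G,Z)\mapsto(GO,ZO)$ of the orthogonal group. The eigenspace for $\zeta=1$ is the tangent space of the group orbit. On the quotient manifold, the derivative therefore has spectral radius at most $\rho$. For each $\rho'\in(\rho,1)$, the induced map is locally a $\rho'$-contraction in a suitable norm. Since $\operatorname{dist}$ is locally Lipschitz on the quotient, the theorem follows. ∎

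## Appendix C: Proof of Theorem 2

### C.1 Preliminaries

Put
$$\Gamma=e^\ell,\qquad\sigma=\Gamma^{-100},\qquad\eta=\frac{2c}{K\ell^2},\qquad A=\mathbf I+hM.$$
The constant $c$ is chosen last, and no implied constant depends on it. By (5),
$$\gamma\le h\le2\gamma,\qquad h(1-p)/p\le\eta,\qquad h\le p/4.$$
Each of $L$, $K/(hg)$, $1/\delta$ and $1/c$ is at most $\Gamma$, and $\eta\ge\Gamma^{-2}$.

Let $\bar f=g/8$ if $g\le\lambda_K-\lambda_{K+1}$, and $\bar f=Kg$ otherwise. By Proposition 1, it suffices to prove that $f_N\le2\bar f$ with probability at least $1-\delta$.

A *perturbed run* keeps the $Z$-update in (2) and uses
$$R_{r+1}=G_r+hYZ_{r+1}+\xi_{r+1},\qquad|\xi_{r+1}|\le\sigma,$$
where $R_r=G_rS_r$ is the polar decomposition. Taking $\xi=0$ gives the algorithm. Every perturbed run satisfies
$$E_{r+1}=CE_r-Y^\top\Delta G_r,\qquad R_{r+1}=AG_r+e_r,\qquad e_r=hYCE_r+\xi_{r+1}. \tag{9}$$

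If $\|E_r\|\le2$, then $\|Z_{r+1}\|\le3$, $\|R_{r+1}-G_r\|\le4h$ and $\|\Delta G_r\|\le8h$. Hence $\|E_{r+1}\|\le2(1-p)+8h\le2$. These bounds therefore hold for all $r$. Summing (9) gives
$$\sum_{r=s}^{t-1}|e_r|\le\eta\Big(|E_s|+\sum_{r=s}^{t-1}|\Delta G_r|\Big)+(t-s)\sigma. \tag{10}$$

Let $d_r=p|E_r|^2/2+|\Delta G_r|^2/(4h)$. Then
$$f_{r+1}\le f_r-d_r+\sigma^2/h,\qquad ha_r\lesssim d_r+\sigma^2/h. \tag{11}$$
The first inequality follows from (3), $\langle\Delta G_r,R_{r+1}\rangle\ge0$ and $\langle\Delta G_r,G_r\rangle=-|\Delta G_r|^2/2$. The second follows from $hV_r+\Pi_re_r=\Pi_r\Delta G_rS_{r+1}$. In particular, $f_r\le3K$ for $r\le\Gamma^4$.

Call a matrix map *tame* if it is built from a fixed number of sums, products, transposes, inverses and positive square roots, on a convex set where all factors have spectral norm $O(1)$. We also require the matrices being inverted or square-rooted to have inverses of norm $O(1)$. The first two derivatives of such a map are $O(1)$ in the Frobenius norm, in every dimension. This follows from the product rule, the bound $|XX'|\le\|X\||X'|$, and the Cauchy integral for the square root. If a tame map $\psi(G,z)$ vanishes whenever $z=0$, then
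$$|\psi(G,z)-\psi(G',z')|\lesssim|z-z'|+|z|\,|G-G'|. \tag{12}$$

### C.2 Runs with random perturbations

In this subsection, the $\xi_r$ are independent and uniform on the Frobenius ball of radius $\sigma$.

**Lemma 2.** *There is an absolute $c_1\in(0,1/4)$ with the following property. Suppose that the state at time $s$ has $\chi\ge g/2$ and $\sqrt{a_s}\le c_1\chi/\ell$. Let $\tau=\lceil800\ell/(h\chi)\rceil$. Then, with conditional probability at least $1-5L\sigma$,*
$$\frac1\tau\sum_{r=s}^{s+\tau-1}d_r\gtrsim\frac{h\chi^2}{\ell^2}.$$

*Proof.* Shift time so that $s=0$, and note that $\tau\le\Gamma^2$. Call a run *slow* if $\sum_{r<\tau}|\Delta G_r|\le b$, where $b$ is a small absolute constant. A run that is not slow satisfies the conclusion, by Cauchy–Schwarz. For a slow run, (10) gives $\sum_{r<\tau}|e_r|\le\eta$.

*A chart.* Let $A_{jk}$ be the blocks of $A$ in the basis $[G_0,G_\perp]$, so that $|A_{21}|=h|V_0|$. Define
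$$X(G)=G_\perp^\top G(G_0^\top G)^{-1},\qquad \mathcal T(X)=(A_{21}+A_{22}X)(A_{11}+A_{21}^\top X)^{-1}.$$
The matrix $X(G)$ depends only on $\mathcal R(G)$, and $X(AG)=\mathcal T(X(G))$.

The operator $\mathcal HX=A_{22}XA_{11}^{-1}$ is self-adjoint and positive definite. Its top eigenvalue $w$ satisfies $h\chi/2\le w-1\le h\chi$, so $w^{-\tau}\le\sigma^2$. It has a corresponding eigenvector $z_1z_2^\top$, with $z_1,z_2$ unit vectors. The difference
$$\mathcal T(X)-\mathcal HX=(A_{21}-A_{22}XA_{11}^{-1}A_{21}^\top X)(A_{11}+A_{21}^\top X)^{-1}$$
is $O(h|V_0|)$-Lipschitz on $\|X\|\le1$.

Along a slow run, put $X_r=X(G_r)$ and $W_r=\mathcal T(X_r)-X_r$. Since $\Pi_r(G_0+G_\perp X_r)=0$, we have $\Pi_rAG_r=\Pi_rG_\perp W_rG_0^\top AG_r$. Therefore
$$\Delta X_r=W_r+\psi_1(G_r,e_r),\qquad\Delta G_r=\psi_2(G_r,W_r,e_r), \tag{13}$$
where
$$
\begin{aligned}
\psi_1(G,e)&=X(AG+e)-X(AG),\\
\psi_2(G,W,e)&=\operatorname{polar}\big(GG^\top AG+(\mathbf I-GG^\top)G_\perp WG_0^\top AG+e\big)-\operatorname{polar}(GG^\top AG).
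\end{aligned}
$$
These maps are tame for $\|G-G_0\|,\|W\|,\|e\|\le1/100$. They vanish when $e=0$ and $(W,e)=0$, respectively. The first identity in (13) gives $|W_r|\lesssim|\Delta G_r|+|e_r|$, so slow runs stay in this domain.

*Two slow runs.* Suppose that two slow runs have the same noise, except that their values of $\xi_1$ differ by $tG_\perp z_1z_2^\top$. Hats denote differences between the runs. Then $\hat X_1=tz_1z_2^\top(G_0^\top R_1)^{-1}$, so
$$|\hat X_1|\le2|t|,\qquad|\langle\hat X_1,z_1z_2^\top\rangle|\ge|t|/2.$$
Put $n_r=\hat X_{r+1}-\mathcal H\hat X_r$, and
$$x=\max_{r\le\tau}w^{-r}|\hat X_r|,\qquad v=\sum_{0\le r<\tau}w^{-r}|\Delta\hat G_r|,\qquad n=\sum_{1\le r<\tau}w^{-r}|n_r|.$$
We have $|\hat G_r|\le w^rv$. By (9), $\sum_{1\le r<\tau}w^{-r}|\hat e_r|\le\eta v$. Using (12), (13) and $\tau h|V_0|\lesssim c_1$, we get
$$n\lesssim c_1x+\eta v. \tag{14}$$

Next,
$$\hat X_r=\mathcal H^{r-1}\hat X_1+\sum_{j=1}^{r-1}\mathcal H^{r-1-j}n_j, \tag{15}$$
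so $x\le2|t|+n$. The spectrum of $\mathcal H$ lies in $(0,w]$, which gives
$$\|(\mathcal H-1)\mathcal H^j\|\le w^j\Big(w-1+\frac1{j+1}\Big).$$
Since $(w-1)\tau+\log\tau\lesssim\ell$, it follows that $\sum_{r<\tau}w^{-r}|\Delta\hat X_r|\lesssim\ell(|t|+n)$.

Applying (12) to both identities in (13) gives
$$|\Delta\hat G_r|\lesssim|\Delta\hat X_r|+|\hat e_r|+(|\Delta G_r|+|e_r|)\,|\hat G_r|.$$
Hence $v\lesssim\ell(|t|+n)+(b+\eta)v$. For small $b$ and $c$, this yields $v\lesssim\ell(|t|+n)$. Now (14) gives $n\lesssim(c_1+\eta\ell)(|t|+n)$, so $n\le|t|/10$ for small $c_1$ and $c$.

Taking the component of (15) along $z_1z_2^\top$, we find
$$1\ge|\hat X_\tau|\ge w^{\tau-1}(|t|/2-n)\ge w^\tau|t|/5.$$
So $|t|\le5\sigma^2$.

Thus, for fixed later noise, the values of $\xi_1$ that give a slow run meet each line in the direction $G_\perp z_1z_2^\top$ in a set of diameter at most $5\sigma^2$. The ratio of the unit-ball volumes in dimensions $d-1$ and $d$ is at most $\sqrt d$. The probability of a slow run is therefore at most $5\sigma\sqrt{LK}$. ∎

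**Lemma 3.** *There are deterministic $N=O(K\ell^2/(hg))$ and $J=O(K\ell^2)$, with $J\ge K\ell^2$, such that for every $G_0$, with probability at least $1-\Gamma^{-90}$,*
$$f_N\le\tfrac32\bar f,\qquad\sum_{r<N}|\Delta G_r|\le J. \tag{16}$$

*Proof.* Divide time into blocks. Stop when a block would start with $f_r\le\bar f$, or after $\lfloor\Gamma^2\rfloor$ blocks. At the start of a block, let $u=\max\{g,f_r/K\}\le3$.

If $\sqrt{a_r}>c_1u/(2\ell)$, the block is a single step. Otherwise Lemma 1(b) gives $\chi\ge u/2$, and the block is the window of Lemma 2. By (11), Lemma 2 and a union bound, with the stated probability the average of $d_r$ over every block is $\gtrsim hu^2/\ell^2$.

Assign a block to level $j\ge0$ if $2^jg\le u<2^{j+1}g$. Applying (11) from the first block of level $j$ onward shows that the sum of $d_r$ over all blocks of that level is at most $3\cdot2^jKg$. Their total duration is therefore
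$$N_j\lesssim\frac{K\ell^2}{2^jhg}.$$
By Cauchy–Schwarz, they contribute $\lesssim(N_jh2^jKg)^{1/2}\lesssim K\ell$ to $\sum|\Delta G_r|$. There are $O(\ell)$ levels.

Let $N$ be the resulting integer upper bound on $\sum_jN_j$. Since $N<\lfloor\Gamma^2\rfloor$, the process stops by time $N$ with $f_r\le\bar f$. From then until time $N$, (11) gives $f_r\le3\bar f/2$ and $\sum d_r\le2Kg$. This last interval contributes $O(K\ell)$ to the length. ∎

From now on, $N$ and $J$ are fixed. Note that $N,J\le\Gamma^2$ and $\eta J\lesssim c$.

### C.3 Conditioning of the trajectory equations

Let $\mathbf R=(R_0,\dots,R_N)$ be any sequence of $L\times K$ matrices of full column rank. Put $G_r=\operatorname{polar}(R_r)$, and define $Z_r$ from the fixed $Z_0$ by the first equation in (2). Set
$$\mathcal F(\mathbf R)_r=R_r-G_{r-1}-hYZ_r,\qquad1\le r\le N.$$
Perturbed runs solve $\mathcal F=\xi$, and true runs solve $\mathcal F=0$. Let $\mathcal L$ be the derivative of $\mathcal F$. Sequences of matrices carry the Euclidean norm.

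**Lemma 4.** *If a perturbed run has $\|R_0\|\le2\Gamma$ and $\sum_{r<N}|\Delta G_r|\le2J$, then $|\mathcal L^*y|\ge\Gamma^{-6}|y|$ for all $y=(y_1,\dots,y_N)$.*

*Proof.* Set $y_0=0$ and $y_r=0$ for $r>N$. Let $q=\mathcal L^*y$, and let $\mathcal P_r$ be the derivative of $\operatorname{polar}$ at $R_r$. Then
$$q_r=y_r-\mathcal P_r\Big(y_{r+1}+hY\sum_{j\ge0}PC^jY^\top y_{r+1+j}\Big).$$
Summation by parts turns this into
$$y_r=\mathcal P_r(Ay_{r+1}+k_r)+q_r,\qquad k_r=hY\sum_{j\ge1}C^jY^\top\Delta y_{r+j},\qquad0\le r\le N. \tag{17}$$

Replacing $R_0$ by $G_0$ changes only $q_0$. By (7), it increases $|q_0|$ by a factor of at most $2\Gamma$. We make this replacement, so that $\|S_r-\mathbf I\|\le4h$ for all $r$. By (9) and (10), $\sum_{r<N}|e_r|\lesssim\eta J$, and each of the sequences $R_r,G_r,S_r$ has total variation $O(J)$.

Define
$$m=\max_r|y_r|,\qquad v=\sum_r|\Delta y_r|,\qquad\bar q=\sum_r|q_r|,\qquad\beta=\eta v+\eta Jm+J\bar q.$$
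Then $\sum_r|k_r|\le\eta v$. We will show that $m\lesssim\beta$ and $v\lesssim J\beta$. Decompose
$$y_r=x_r+G_r\omega_r+G_rG_r^\top q_r,\qquad x_r=\Pi_ry_r,\qquad\omega_r=G_r^\top(y_r-q_r).$$
By (17), $\omega_r$ is skew.

*The rotational part.* Let $\nu_r=\operatorname{skew}(R_r^\top y_r)$. Then $\nu_0=0$ and
$$\nu_r=\tfrac12(S_r\omega_r+\omega_rS_r)+O(|q_r|). \tag{18}$$
Fix $r\ge1$ and a skew matrix $\Omega$. Consider the variation of $\mathbf R$ equal to $R_s\Omega$ for $s\ge r$ and to zero for $s<r$. Since $\mathcal P_s(R_s\Omega)=G_s\Omega$, its image under $\mathcal L$ has entries
$$0\quad(s<r),\qquad R_r\Omega\quad(s=r),\qquad(\xi_s+hYC^{s-r}Z_r)\Omega\quad(s>r).$$
Pairing with $y$, and using $N\sigma\le\eta$, gives $|\nu_r|\lesssim\bar q+\eta m\le\beta/J$.

By (7) and (17), the main term in (18) equals $\operatorname{skew}\big(G_r^\top(Ay_{r+1}+k_r)\big)$. Since $AG_r=R_{r+1}-e_r$,
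$$|\Delta\nu_r|\lesssim|k_r|+|q_r|+|e_r|m\qquad(r<N).$$
The operator $\omega\mapsto(S_r\omega+\omega S_r)/2$ is within $4h$ of the identity and has total variation $O(J)$. Inverting it in (18), we obtain
$$\max_r|\omega_r|\lesssim\beta/J,\qquad\sum_{r<N}|\Delta(G_r\omega_r)|\lesssim\beta. \tag{19}$$

*The remaining part.* Equations (7) and (17) also give
$$x_rS_r=\Pi_r(Ay_{r+1}+k_r)+O(|q_r|).$$
For $r<N$, (9) yields the identities
$$G_r^\top Ax_{r+1}=-e_r^\top x_{r+1},\qquad\Pi_rAG_{r+1}=\Pi_r(A\Delta G_r+\Delta G_rS_{r+1}-e_r).$$
Together with (19), these imply $\sum_{r<N}|x_rS_r-Ax_{r+1}|\lesssim\beta$.

We now pass to a recurrence with constant coefficients. Put $H_r=x_rR_r^\top=x_rS_rG_r^\top$ and $H_{N+1}=0$. Using $G_r^\top A=(R_{r+1}-e_r)^\top$ for $r<N$, and $y_N=q_N$, we get
$$H_r=\mathcal AH_{r+1}+n_r\quad(0\le r\le N),\qquad H_0=H_{N+1}=0,\qquad\sum_r|n_r|\lesssim\beta,$$
where $\mathcal AH=AHA^{-1}$.

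The operator $\mathcal A$ is self-adjoint with spectrum in $[1/2,2]$. On its spectral subspaces for $[1/2,1]$ and $(1,2]$, respectively, the boundary conditions give
$$H_r=\sum_{j=0}^{N-r}\mathcal A^jn_{r+j},\qquad H_r=-\sum_{j=1}^r\mathcal A^{-j}n_{r-j}.$$
Since $(1-t)t^j\le1/(j+1)$ on $[0,1]$, it follows that
$$\max_r|H_r|\lesssim\beta,\qquad\sum_r|\Delta H_r|\lesssim\beta\log(N+2)\lesssim\ell\beta.$$

Finally, $x_r=H_rG_rS_r^{-1}$. With (19), this gives $m\lesssim\beta$ and $v\lesssim J\beta$. Hence $\beta\lesssim\eta J\beta+J\bar q$. As $\eta J\lesssim c$, for small $c$ we conclude that $m\lesssim J\bar q$. Undoing the replacement of $R_0$ yields $|y|\lesssim NJ\Gamma|q|$, and so $|y|\le\Gamma^6|q|$. ∎

### C.4 Removing the perturbations

Generate $G_0$ as $\operatorname{polar}(R_0)$, with $R_0$ standard Gaussian. Markov's inequality gives $\Pr(|R_0|>\Gamma)\le LK\Gamma^{-2}$. The distance from any column of $R_0$ to the span of the others is below $t$ with probability at most $t$. Hence $\Pr(\sigma_{\min}(R_0)<\Gamma^{-2})\le K^{3/2}\Gamma^{-2}$.

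By Lemma 3 and Fubini's theorem, we can *fix* $\xi=(\xi_1,\dots,\xi_N)$, with all $|\xi_r|\le\sigma$, such that the set
$$\mathcal G=\big\{R_0:\ |R_0|\le\Gamma,\ \sigma_{\min}(R_0)\ge\Gamma^{-2},\ \text{the run perturbed by }\xi\text{ satisfies (16)}\big\}$$
has Gaussian measure at least $1-\delta/2$.

The map $\mathbf R\mapsto(R_0,\mathcal F(\mathbf R))$ is injective, and its derivative is block triangular with identity diagonal blocks. It is therefore a volume-preserving chart, and $\mathcal L$ is onto everywhere. Define the smooth vector field
$$\mathbf v(\mathbf R)=-\mathcal L^\dagger\xi,\qquad\mathcal L^\dagger=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}.$$
Along its flow, $d\mathcal F/dt=-\xi$.

Start the flow at the perturbed run of some $R_0\in\mathcal G$. Within distance $\Gamma^{-50}$ of this run, all singular values of all $R_r$ lie in $[\Gamma^{-2}/2,\,2\Gamma]$. Differentiating $R(R^\top R)^{-1/2}$ shows that the first two derivatives of $\operatorname{polar}$ have norm at most $\Gamma^{14}$ there. In particular, $\sum_{r<N}|\Delta G_r|\le2J$ throughout this neighborhood.

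While $t\le1$ and the flow stays in the neighborhood, $\mathcal F=(1-t)\xi$ and Lemma 4 applies. Thus $|\mathbf v|\le\Gamma^6\sqrt N\sigma\le\Gamma^{-93}$. The flow therefore exists up to time $1$, and it ends at a *true* run within distance $\Gamma^{-93}$ of the perturbed one. Each $G_r$ changes by at most $\Gamma^{-79}$, and $Z_N$ by at most $\Gamma^{-77}$. By (16), this true run has $f_N\le2\bar f$.

It remains to measure the set of initial points of these true runs. The map $\mathcal F$ is affine in $\mathbf R$ and $(G_r)$, and its linear part in $(G_r)$ has norm at most $1+h/p\le2$. So $\|D\mathcal L\|\le2\Gamma^{14}$. The identity
$$d\mathcal L^\dagger=-\mathcal L^\dagger(d\mathcal L)\mathcal L^\dagger+(\mathbf I-\mathcal L^\dagger\mathcal L)(d\mathcal L)^*(\mathcal L\mathcal L^*)^{-1}$$
gives $\|D\mathbf v\|\le4\Gamma^{27}\sigma$ along the flow. The space of sequences has dimension at most $\Gamma^4$, so $|\operatorname{div}\mathbf v|\le\Gamma^{-68}$.

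In the volume-preserving chart, the time-one map has the form
$$(R_0,\zeta)\mapsto(\Psi(R_0,\zeta),\ \zeta-\xi).$$
Hence $\Psi(\cdot,\xi)$ is smooth and injective on an open set containing $\mathcal G$. By Liouville's formula, its Jacobian determinant on $\mathcal G$ is at least $\exp(-\Gamma^{-68})$. It moves points of $\mathcal G$ by at most $\Gamma^{-93}$, so the Gaussian density at the image is at least $\exp(-2\Gamma^{-92})$ times the density at the original point.

Consequently, $\Psi(\mathcal G,\xi)$ has Gaussian measure at least $(1-\delta/2)\exp(-\Gamma^{-67})\ge1-\delta$. Every true run starting in this set has $f_N\le2\bar f$, which proves the theorem. ∎
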